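# A Projection Proof of Global Convergence for a Self-Adjusting Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Qiu, Cui, Xue, and Yu for their hybrid spectral conjugate gradient method. Suppose that the objective is bounded below, its gradient is Lipschitz continuous near the initial level set, and the steplengths satisfy the standard Wolfe conditions. The theorem states that, unless a stationary point is reached, all directions are descent directions and $\liminf\|g_k\|=0$. We rescale the directions so that each update becomes a contraction followed by an orthogonal projection. The key estimate is then the Pythagorean theorem. A separate argument with the same projection shows that uniform continuity of the gradient on the level set can replace Lipschitz continuity.

## 1. Introduction

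We are concerned with the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

in which $f$ is continuously differentiable with gradient $g$. A spectral conjugate gradient method for (1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_1=-g_1,\qquad d_k=-\frac1{\delta_k}g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{3}$$

Here $g_k=g(x_k)$ and $\alpha_k>0$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean.

In the classical case $\delta_k=1$, the Dai–Yuan and Hestenes–Stiefel parameters are

$$\beta_k^{\rm DY}=\frac{\|g_k\|^2}{y_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{y_{k-1}^Td_{k-1}}.\tag{4}$$

Dai and Yuan proved convergence under the standard Wolfe conditions for the DY method [1], and later for the hybrid HSDY choice $\max\{0,\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\}\}$ [2]. Yu [3] introduced a spectral variant, S-HSDY. Building on the conjugacy condition of [4], Qiu, Cui, Xue, and Yu [5] then proposed the DS-HSDY method, in which

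$$\delta_k=\frac{y_{k-1}^Ts_{k-1}}{\|s_{k-1}\|^2},\qquad 
\beta_k=\max\left\{0,\min\left\{\frac{\|g_k\|^2}{\delta_kd_{k-1}^Ty^*_{k-1}},\ \frac{g_k^Ty^*_{k-1}}{\delta_kd_{k-1}^Ty^*_{k-1}}\right\}\right\},\tag{5}$$

with

$$y^*_{k-1}=y_{k-1}+\frac{\max\{\vartheta_k,0\}}{\|s_{k-1}\|^2}s_{k-1},\qquad
\vartheta_k=2\big(f(x_k)-f(x_{k-1})\big)+(g_k+g_{k-1})^Ts_{k-1}.\tag{6}$$

We state their algorithm with zero stopping tolerance.

**Algorithm 1** (DS-HSDY method [5]).

*Data.* Fix $0<\rho<\sigma<1$ and $x_1\in\mathbb R^n$. Put $d_1=-g_1$ and $k=1$.

*Step 1.* Terminate if $g_k=0$.

*Step 2.* Find $\alpha_k>0$ such that the point $x_{k+1}$ in (2) satisfies the standard Wolfe conditions

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{7}$$

$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k.\tag{8}$$

*Step 3.* Form $d_{k+1}$ from (3), (5), and (6). Increase $k$ by one and return to Step 1.

In [5] the inequality (7) is strict, which is a special case. Steplengths satisfying either version exist whenever $d_k$ is a descent direction and $f$ is bounded below [6, Lemma 3.1 and its proof].

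The main result of [5] is its Theorem 5, on descent and global convergence. Its proof follows [2]. It compares $\beta_k$ with $g_k^Td_k/g_{k-1}^Td_{k-1}$ through four auxiliary ratios. It then squares (3), divides by $(g_k^Td_k)^2$, completes a square, and contradicts the Zoutendijk condition [7]. The comparison can be made more directly, as in [8, 9]. Completing the square, however, is part of even the shortest proof we know, the one for the pure DY method [1], and it recurs in the Riemannian versions [10, 11]. A recent analysis for vector optimization [12] also expands $\|d_k\|^2$, and bounds the cross term by the decrease of the objective.

Our observation is that this calculation can be avoided. Scale $d_k$ so that it lies on the hyperplane $\{u:g_k^Tu=-1\}$. The scaled direction is then the orthogonal projection onto that hyperplane of the previous scaled direction, multiplied by a number in $[0,1]$. The spectral parameter only affects this number, and the required bound follows from the Pythagorean theorem.

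The bound itself, and its use together with the harmonic series, are due to Dai and Yuan [1]. The steplength estimate in Section 3 is the classical one of Wolfe [13] and Zoutendijk [7]. Powell [14] resolved the direction along and across the gradient for exact line searches. Successive projections onto half-spaces form the relaxation method of Agmon [15] and of Motzkin and Schoenberg [16], and a similar norm bound appears in Novikoff's analysis of the perceptron [17]. Our contribution is to recognize this structure in (3) for inexact Wolfe steps and to base the proof on it.

Section 2 derives the projection form, and Section 3 completes the proof of the theorem of [5]. Section 4, which that proof does not need, weakens the Lipschitz assumption. Section 5 concludes.

## 2. Self-Adjusting Property

From now on the algorithm is assumed not to terminate, so that $g_k\ne0$ for every $k$. Put

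$$a_k=-g_k^Td_k,\qquad u_k=\frac{d_k}{a_k},\qquad u_0=0.\tag{9}$$

**Lemma 2.** *In Algorithm 1, for every $k\ge1$ we have $a_k>0$ and*

$$g_k^Tu_k=-1,\qquad u_k=\theta_ku_{k-1}-\tau_kg_k\quad\text{with }0\le\theta_k\le1,\ \tau_k>0.\tag{10}$$

*Proof.* For $k=1$ we have $a_1=\|g_1\|^2>0$, and we take $\theta_1=0$ and $\tau_1=1/a_1$.

Let $k\ge2$ and suppose that $a_{k-1}>0$. By (7), $y_{k-1}^Td_{k-1}>0$. Since $s_{k-1}$ is a positive multiple of $d_{k-1}$, we get $d_{k-1}^Ty^*_{k-1}\ge d_{k-1}^Ty_{k-1}$, and (5) gives

$$\delta_k>0,\qquad 0\le\beta_k\le\frac{\|g_k\|^2}{\delta_k\,y_{k-1}^Td_{k-1}}.\tag{11}$$

Therefore

$$a_k=\frac{\|g_k\|^2}{\delta_k}-\beta_kg_k^Td_{k-1}\ \ge\ \beta_k(y_{k-1}-g_k)^Td_{k-1}=\beta_ka_{k-1}.\tag{12}$$

So $a_k>0$, by the inequality if $\beta_k>0$ and by the first equality if $\beta_k=0$. Dividing (3) by $a_k$ gives (10) with $\theta_k=\beta_ka_{k-1}/a_k$ and $\tau_k=1/(\delta_ka_k)$. □

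Relation (10) says that $u_k$ is the orthogonal projection of $\theta_ku_{k-1}$ onto the hyperplane $\{u:g_k^Tu=-1\}$.

**Lemma 3.** *In Algorithm 1, for every $k\ge1$,*

$$\|u_k\|^2\le\|u_{k-1}\|^2+\frac1{\|g_k\|^2}.\tag{13}$$

*Proof.* By (10), the component of $u_k$ along $g_k$ has length $1/\|g_k\|$. Its component orthogonal to $g_k$ is $\theta_k$ times that of $u_{k-1}$, and so has length at most $\|u_{k-1}\|$. Apply the Pythagorean theorem. □

The number $1/\|u_k\|$ is the rate of decrease of $f$ at $x_k$ per unit length along $d_k$. By (13), this rate is at least $\gamma/\sqrt k$ as long as the gradient norms have been at least $\gamma$. This is a self-adjusting property of the kind studied in [5, 18], here for Wolfe steps.

## 3. Global Convergence

The hypotheses are those of [5].

**Assumption 1.** (1) The function $f$ has a finite infimum $f_*$ on $\mathcal L=\{x:f(x)\le f(x_1)\}$.

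(2) There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in a neighborhood of $\mathcal L$.

**Theorem 4** ([5, Theorem 5], with an explicit bound). *Let Assumption 1 hold, and let Algorithm 1 produce $g_k\neq0$ for all $k$. Then $g_k^Td_k<0$ for all $k$, and*

$$\min_{1\le k\le N}\|g_k\|^2\le\frac{L\,(f(x_1)-f_*)}{\rho(1-\sigma)\left(1+\frac12+\dots+\frac1N\right)}\qquad(N\ge1).\tag{14}$$

*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Descent was shown in Lemma 2. Write $s_k=t_ku_k$, where $t_k=\alpha_ka_k>0$. The Wolfe conditions become

$$y_k^Tu_k\ge1-\sigma,\qquad f(x_k)-f(x_{k+1})\ge\rho t_k.\tag{15}$$

Thus all iterates lie in $\mathcal L$. Let $\gamma=\min_{k\le N}\|g_k\|$. For $k\le N$, the Lipschitz condition and (13) give

$$1-\sigma\le y_k^Tu_k\le Lt_k\|u_k\|^2\le Lt_k\frac{k}{\gamma^2}.$$

Hence

$$f(x_1)-f_*\ge\rho\sum_{k=1}^Nt_k\ge\frac{\rho(1-\sigma)\gamma^2}{L}\sum_{k=1}^N\frac1k,$$

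which is (14). The right side of (14) tends to zero and no $g_k$ vanishes, so $\liminf\|g_k\|=0$. □

*Remark 5.* The formulas (5) and (6) were used only to obtain (11). The results of this paper therefore hold for every iteration (2), (3) with Wolfe steps whose parameters satisfy (11) whenever $y_{k-1}^Td_{k-1}>0$. This includes the DY, HSDY, and S-HSDY methods.

## 4. Uniformly Continuous Gradients

Without a Lipschitz constant, the usual derivation of the Zoutendijk condition is not available. Li, Ni, and Zhang [19] treat non-Lipschitz gradients by truncating $\beta_k$ so as to enforce an angle condition. The projection form shows that Algorithm 1 needs no such change. We use the principle behind [15, 16]: projecting onto a half-space does not increase the distance to any point of that half-space.

**Theorem 6.** *Let $f$ be bounded below on $\mathcal L$, and let $g$ be uniformly continuous on $\mathcal L$. If Algorithm 1 produces $g_k\ne0$ for all $k$, then $g_k^Td_k<0$ for all $k$ and $\liminf_{k\to\infty}\|g_k\|=0$. In particular, this holds for every continuously differentiable $f$ for which $\mathcal L$ is bounded.*

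*Proof.* Lemma 2 and (15) do not use the Lipschitz condition. So the directions are descent directions, the iterates lie in $\mathcal L$, and $\sum t_k<\infty$.

Suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Choose $\eta>0$ such that $\|g(x)-g(x')\|\le\gamma/2$ whenever $x,x'\in\mathcal L$ and $\|x-x'\|\le\eta$. Divide the indices into consecutive blocks. The first block starts at $1$, and a block starting at $m$ ends just before the first $k>m$ with $\|x_k-x_m\|>\eta$, if there is one.

Take a block starting at $m$ and put $z=-2g_m/\|g_m\|^2$, so that $\|z\|\le2/\gamma$. For $k$ in this block,

$$g_k^Tg_m\ge\|g_m\|^2-\frac\gamma2\|g_m\|\ge\frac12\|g_m\|^2.$$

Hence $g_k^Tz\le-1$, that is, $g_k^T(u_k-z)\ge0$. By (10) and the convexity of the norm,

$$\|u_k-z\|\le\|u_k-z+\tau_kg_k\|=\|\theta_ku_{k-1}-z\|\le\max\{\|u_{k-1}-z\|,\|z\|\}.$$

Induction along the block gives $\|u_k-z\|\le\|u_{m-1}\|+\|z\|$, and so $\|u_k\|\le\|u_{m-1}\|+4/\gamma$. Since $u_0=0$, it follows that

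$$\|u_k\|\le\frac{4j}{\gamma}\quad\text{for every }k\text{ in the }j\text{th block}.\tag{16}$$

If the $j$th block is finite, its steps $t_ku_k$ have total length greater than $\eta$. By (16), its $t_k$ then sum to more than $\eta\gamma/(4j)$. As $\sum t_k<\infty$, there are only finitely many blocks, and so $\{u_k\}$ is bounded. Then $s_k=t_ku_k\to0$, and uniform continuity gives $y_k\to0$. Thus $y_k^Tu_k\to0$, contrary to (15).

Finally, if $\mathcal L$ is bounded then it is compact, and both hypotheses follow from the continuity of $f$ and $g$. □

## 5. Conclusion

After rescaling, each DS-HSDY update is a contraction followed by an orthogonal projection. Under the assumptions of [5], descent and global convergence then follow from the one-line inequality (12), the Pythagorean theorem, and a summation of the Wolfe conditions. The same description yields convergence for objectives that are bounded below and whose gradient is only uniformly continuous on the initial level set.
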